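# A short proof of the Achilleos–Delaigle bias and variance expansions in kernel deconvolution, with corrected variance constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Achilleos and Delaigle (2012) base two local bandwidth selectors on estimators that integrate a deconvolution kernel estimator over an interval of bandwidths. Their theoretical results are expansions of the bias of these estimators, for sufficiently smooth densities, and of their variance, for ordinary smooth errors of order $\beta>1$. We give a short, self-contained proof of all four expansions. Both variances follow from one application of dominated convergence in the Fourier domain, with no assumption on the derivatives of the characteristic functions. The argument also corrects the two variance constants and a misprinted normalisation.

**Keywords:** asymptotic variance; characteristic function; deconvolution; EBBS; integrated plug-in; ordinary smooth errors.

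## 1 Introduction

The deconvolution kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990) recovers a density from observations blurred by additive noise. To choose its bandwidth locally one needs an estimate of its bias at a point. Achilleos and Delaigle (2012), henceforth AD, proposed two. The first adapts the empirical bias (EBBS) method of Ruppert (1997), and the second is an integrated plug-in (IPI) estimator. The main theoretical result of AD consists of their Lemmas 1 to 4, which give the bias of both estimators for smooth densities and their variance for ordinary smooth errors.

The difficult part is the variance, for which AD follow Fan (1991). One finds the pointwise limit of the rescaled deconvolution kernel and bounds its tails by integration by parts. One then applies an approximate identity lemma for kernels that vary with $n$, and evaluates the limit by Parseval's identity. AD do this for products of kernels at two bandwidths, through three auxiliary lemmas that rest on Fan's results, and then integrate over both bandwidths for each estimator. The integration by parts requires assumptions on the derivatives of the characteristic functions. Van Es and Gugushvili (2008) take the same route, with the same type of assumptions.

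We avoid these steps by staying in the Fourier domain. Up to scaling, each estimator is an average of variables $Z=(2\pi)^{-1}\int e^{it(W-x)}g_h(ht)\,dt$, where $W$ is an observation. If $\phi_W$ is the characteristic function of $W$, then

$$
h\,E|Z|^2=\frac1{4\pi^2}\iint e^{-isx}\phi_W(s)\,g_h(t+hs)\,\overline{g_h(t)}\,ds\,dt .
$$

For ordinary smooth errors of order $\beta>1$, the integrand is dominated and its limit as $h\to0$ is a function of $s$ times a function of $t$. This gives the variance. For the bias we use the same Taylor expansion as AD, carried out once for both estimators.

Two ingredients come from earlier work. That a linear combination of kernel estimators at several bandwidths is again a kernel estimator is familiar from the generalised jackknife; see Schucany and Sommers (1977) and Jones and Foster (1993). Fourier expressions for the second moment were used to bound variances in deconvolution by Butucea and Tsybakov (2004, Proposition 2) and Butucea and Comte (2009). Our contribution is to rescale such an expression so that it yields the exact limit directly.

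Section 2 fixes the notation and assumptions. Section 3 states the four expansions and compares them with those of AD, and section 4 concludes. The appendix contains the proofs, which use only Fubini's theorem, dominated convergence, Fourier inversion and Taylor's formula.

## 2 Model and estimators

Let $W_1,\ldots,W_n$ be independent copies of $W=X+U$, where $X$ and $U$ are independent, the density $f_X$ is unknown and the density of $U$ is known. Write $\phi_V$ for the characteristic function of a variable $V$, so that $\phi_W=\phi_X\phi_U$, and $f_W$ for the continuous density of $W$.

The kernel $K$ is real, symmetric and integrable. Put $\phi_K(t)=\int e^{ity}K(y)\,dy$ and $\mu_{K,j}=\int y^jK(y)\,dy$. The kernel has order $k$ if $\mu_{K,0}=1$, $\mu_{K,j}=0$ for $0<j<k$, and $\mu_{K,k}\ne0$. Odd moments vanish by symmetry, so $k$ is even.

The deconvolution kernel estimator ($r=0$) and its $r$th derivative are the real random variables

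$$
\hat f_X^{(r)}(x;h)=\frac1{2\pi n}\sum_{j=1}^n\int e^{it(W_j-x)}(-it)^r\frac{\phi_K(ht)}{\phi_U(t)}\,dt. \tag{1}
$$

They are used for $r=0$ and $r=k$, under the condition

$$
\sup_t\Big|\frac{t^r\phi_K(t)}{\phi_U(t/h)}\Big|<\infty
\quad\text{and}\quad
\int\Big|\frac{t^r\phi_K(t)}{\phi_U(t/h)}\Big|\,dt<\infty . \tag{2}
$$

The bandwidth ranges over $\mathcal I=[ah_*,bh_*]$, where $0<a<b$ are fixed and $h_*=h_*(n)>0$ is nonrandom. The standing assumptions are those of AD, without their requirement that $nh\to\infty$.

**Condition A:**

(A1) $\phi_U$ has no real zero;

(A2) $h_*\to0$ as $n\to\infty$;

(A3) $K$ has order $k$ and a finite absolute moment of order $k+1$, and (2) holds with $r=0$;

(A4) $\phi_X$ is integrable, and $f_X$ and its first $k+1$ derivatives exist and are bounded.

For the variances, and only there, the errors are assumed to be ordinary smooth:

$$
\lim_{t\to+\infty}t^\beta\phi_U(t)=c\qquad\text{for some } c>0 \text{ and } \beta>1. \tag{3}
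$$

**Remark 1.** AD do not specify the range of $h$ in (2). We read (2) as holding uniformly over $h\in\mathcal I$, for each fixed $n$. This ensures that the integrals of (1) over $\mathcal I$ exist and commute with expectation, which AD use without comment at the start of their proofs. The uniformity is automatic if $\phi_K$ has compact support or if $|\phi_U(t)|$ decreases in $|t|$. It is also automatic under (3), by (8) below.

## 3 Bias and variance expansions

Let $I_j=\int_{\mathcal I}h^j\,dh$ and $A_j=(b^j-a^j)/j$, so that $I_j=h_*^{j+1}A_{j+1}$. For a fixed real integrable function $w$ on $[a,b]$, define

$$
S_r(w)=\int_a^b w(u)\,\hat f_X^{(r)}(x;uh_*)\,du. \tag{4}
$$

Both estimators are of this form. Lemmas 1 to 4 below are numbered as in AD.

### 3.1 Empirical bias estimator

The leading bias term of $\hat f_X(x;h)$ is $h^kB(x)$, where $B(x)=\mu_{K,k}f_X^{(k)}(x)/k!$. The EBBS estimator of $B(x)$ is the least-squares slope

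$$
\hat B(x)=\frac{I_0\int_{\mathcal I}h^k\hat f_X(x;h)\,dh-I_k\int_{\mathcal I}\hat f_X(x;h)\,dh}{I_{2k}I_0-I_k^2}.
$$

The denominator is positive by the Cauchy–Schwarz inequality. Substituting $h=uh_*$ gives

$$
\hat B(x)=h_*^{-k}S_0(w_1),\qquad w_1(u)=\frac{A_1u^k-A_{k+1}}{A_{2k+1}A_1-A_{k+1}^2}. \tag{5}
$$

**Lemma 1.** *Let Condition A hold, let $f_X$ have $k+3$ bounded derivatives, and let $\int|y|^{k+3}|K(y)|\,dy<\infty$. Then*

$$
E\{\hat B(x)\}=B(x)+C_1h_*^2f_X^{(k+2)}(x)\frac{\mu_{K,k+2}}{(k+2)!}+O(h_*^3),
$$

*where $C_1=(A_{2k+3}A_1-A_{k+3}A_{k+1})/(A_{2k+1}A_1-A_{k+1}^2)$.*

**Lemma 2.** *Let Condition A and (3) hold. Then, uniformly in $x$,*

$$
\operatorname{var}\{\hat B(x)\}=\frac{C_2\,c^{-2}f_W(x)+o(1)}{nh_*^{2\beta+2k+1}},
$$

*where*

$$
C_2=\frac1{2\pi}\int|t|^{2\beta}\Big\{\int_a^bw_1(u)\phi_K(ut)\,du\Big\}^2dt\in(0,\infty).
$$

### 3.2 Integrated plug-in estimator

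The IPI estimator of $f_X^{(k)}(x)$ is

$$
\tilde f_X^{(k)}(x)=I_0^{-1}\int_{\mathcal I}\hat f_X^{(k)}(x;h)\,dh=S_k(w_2),\qquad w_2(u)=\frac1{b-a}. \tag{6}
$$

**Lemma 3.** *Let the assumptions of Lemma 1 hold, together with (2) for $r=k$. Then $E\{\tilde f_X^{(k)}(x)\}=f_X^{(k)}(x)+O(h_*^2)$. If in addition $f_X$ has $2k+1$ bounded derivatives, then*

$$
E\{\tilde f_X^{(k)}(x)\}=f_X^{(k)}(x)+C_3h_*^kf_X^{(2k)}(x)\frac{\mu_{K,k}}{k!}+O(h_*^{k+1}),
$$

*where $C_3=A_{k+1}/A_1$.*

**Lemma 4.** *Let Condition A and (3) hold, together with (2) for $r=k$. Then, uniformly in $x$,*

$$
\operatorname{var}\{\tilde f_X^{(k)}(x)\}=\frac{C_4\,c^{-2}f_W(x)+o(1)}{nh_*^{2\beta+2k+1}},
$$

*where*

$$
C_4=\frac1{2\pi}\int|t|^{2\beta+2k}\Big\{\int_a^bw_2(u)\phi_K(ut)\,du\Big\}^2dt\in(0,\infty).
$$

### 3.3 Comparison with the original statements

**Remark 2 (assumptions).** For the variances, AD also assume that $\phi_K'$ and $\phi_U'$ are bounded, that certain weighted integrals of $|\phi_K|$ and $|\phi_K'|$ are finite, and that $t^{\beta+1}\phi_U'(t)\to-c\beta$. In Lemma 2 they further assume that $nh_*^{2\beta+2k+1}\to\infty$. None of these is assumed here, and the class of errors covered is strictly larger. For example,

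$$
\phi_U(t)=\tfrac23(1+t^2)^{-1}+\tfrac13(1+t^2)^{-5/4}\cos t
$$

is the characteristic function of a mixture of a Laplace law and a symmetrised gamma law shifted by a random sign. It is positive and satisfies (3) with $\beta=2$, but $t^3\phi_U'(t)$ is unbounded.

**Remark 3 (two corrections).** The variance formulae in AD's manuscript need two corrections, both incorporated above.

First, their Lemma 4 displays a constant times $I_0^{-2}f_W(x)/(nh_*^{2\beta+2k+1})$, with no remainder term and no factor $c^{-2}$. The factor $I_0^{-2}=(b-a)^{-2}h_*^{-2}$ should be $(b-a)^{-2}$, which we have absorbed into $C_4$. This is a misprint, since their own proof gives an asymptotic relation with the factor $c^{-2}$ and the order stated here.

Second, the values of $C_2$ and $C_4$ in their appendix have $u^\beta\phi_K(ut)$ where ours have $\phi_K(ut)$. The extra factor arises because the deconvolution kernel depends on the bandwidth, and their calculation treats the kernel at bandwidth $uh_*$ as if it were built with $h_*$.

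A scaling check confirms this second correction. Replacing $(a,b,h_*)$ by $(\lambda a,\lambda b,h_*/\lambda)$ changes neither estimator, so it must multiply the coefficient of $n^{-1}h_*^{-2\beta-2k-1}$ by $\lambda^{-2\beta-2k-1}$. The constants in Lemmas 2 and 4 scale in this way. With the extra $u^\beta$ they would be multiplied by $\lambda^{-2k-1}$.

## 4 Conclusions

The EBBS and IPI estimators are two instances of the linear statistic (4). Its mean is given by Taylor's formula and, for errors satisfying (3), its variance by dominated convergence. The domination comes from condition (2), which is already among AD's assumptions, so the deconvolution kernel need not be studied at all. The corrections in Remark 3 do not affect the orders of bandwidth that AD derive from their lemmas.

## A Proofs

Lemmas 1 to 4 are special cases of Lemmas 5 and 6, which give the mean and variance of $S_r(w)$ and are proved below.

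**Proof of Lemmas 1 and 3.** By (5), the integrals of $w_1$, $u^kw_1$ and $u^{k+2}w_1$ over $[a,b]$ are $0$, $1$ and $C_1$. Apply Lemma 5 with $w=w_1$, $r=0$ and $m=k+3$. Only the terms $j=k$ and $j=k+2$ remain, and division by $h_*^k$ gives Lemma 1.

The integrals of $w_2$ and $u^kw_2$ are $1$ and $C_3$. Lemma 5 with $w=w_2$ and $r=k$ gives the first part of Lemma 3 for $m=2$ and the second for $m=k+1$. $\square$

**Proof of Lemmas 2 and 4.** Apply Lemma 6 to (5) and (6). The constant $C_2$ is positive because the $k$th derivative of $\int_a^b w_1(u)\phi_K(ut)\,du$ at $t=0$ is $i^k\mu_{K,k}\neq0$. The constant $C_4$ is positive because $\phi_K(0)=1$. $\square$

**Lemma 5.** *Let Condition A hold, and let $r\in\{0,k\}$ satisfy (2). If, for some $m\ge1$, $f_X$ has $r+m$ bounded derivatives and $\int|y|^m|K(y)|\,dy<\infty$, then*

$$
E\{S_r(w)\}=\sum_{j=0}^{m-1}\frac{(-h_*)^j}{j!}\,\mu_{K,j}\,f_X^{(r+j)}(x)\int_a^bu^jw(u)\,du+O(h_*^m).
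$$

**Proof of Lemma 5.** We start from the usual formula for the mean (Stefanski and Carroll, 1990):

$$
E\{\hat f_X^{(r)}(x;h)\}=\frac1{2\pi}\int(-it)^re^{-itx}\phi_X(t)\phi_K(ht)\,dt=\int K(y)f_X^{(r)}(x-hy)\,dy. \tag{7}
$$

The first equality follows from (1) and $\phi_W=\phi_X\phi_U$. For $r=0$, the second follows by inserting the definition of $\phi_K$ and inverting $\phi_X$. For $r=k$, differentiate the case $r=0$ under both integral signs, as (2) and (A4) allow.

Now expand $f_X^{(r)}(x-hy)$ about $x$ to order $m-1$. The remainder is at most $\|f_X^{(r+m)}\|_\infty|hy|^m/m!$ in absolute value. Put $h=uh_*$ and integrate against $K(y)w(u)\,dy\,du$. $\square$

**Lemma 6.** *Let (A1), (A2) and (3) hold, and let the integer $r\ge0$ satisfy (2) for at least one $h>0$. Put $\psi(t)=(-it)^r\int_a^bw(u)\phi_K(ut)\,du$. Then, uniformly in $x$,*

$$
nh_*^{2\beta+2r+1}\operatorname{var}\{S_r(w)\}\longrightarrow\frac{f_W(x)}{2\pi c^2}\int|t|^{2\beta}|\psi(t)|^2\,dt<\infty .
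$$

**Proof of Lemma 6.** Since $\phi_U(-t)=\overline{\phi_U(t)}$, condition (3) gives $|t|^\beta\phi_U(t)\to c$ as $|t|\to\infty$. As $\phi_U$ is continuous and has no zero, there is a finite $M$ such that

$$
M^{-1}\le(1+|t|)^\beta|\phi_U(t)|\le M\qquad\text{for all }t. \tag{8}
$$

Hence $\phi_W$ is integrable, because $|\phi_W|\le|\phi_U|$ and $\beta>1$. Also, by (8), condition (2) says that $q(t)=(1+|t|)^\beta|t^r\phi_K(t)|$ is bounded and integrable.

From now on write $h=h_*$, which we may assume is at most $1$, and put $g_h(t)=h^\beta\psi(t)/\phi_U(t/h)$. By (8),

$$
|g_h(t)|\le M(1+|t|)^\beta|\psi(t)|\le M\max(1,1/a)^{\beta+r}\int_a^b|w(u)|\,q(ut)\,du=:Q(t).
$$

The function $Q$ is bounded, integrable and independent of $h$. It justifies each use of Fubini's theorem below.

By (1) and (4), $h^{\beta+r}S_r(w)$ is the average of $n$ independent copies of the real variable

$$
Z=\frac1{2\pi}\int e^{it(W-x)}g_h(ht)\,dt .
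$$

We therefore need the limit of $h\,E|Z|^2-h\,(EZ)^2$. The second term tends to zero uniformly in $x$, since

$$
|EZ|=\frac{h^\beta}{2\pi}\Big|\int e^{-itx}\phi_X(t)\psi(ht)\,dt\Big|\le h^{\beta-1}\int|\psi| .
$$

For the first term, write $Z\overline Z$ as a double integral over $(t_1,t_2)$, take expectations, and substitute $s=t_1-t_2$ and $t=ht_2$. This gives

$$
h\,E|Z|^2=\frac1{4\pi^2}\iint e^{-isx}\phi_W(s)\,g_h(t+hs)\,\overline{g_h(t)}\,ds\,dt . \tag{9}
$$

The integrand is bounded in modulus by the integrable function $\|Q\|_\infty|\phi_W(s)|\,Q(t)$. For fixed $s$ and $t\ne0$, we have $h^{-\beta}\phi_U(t/h+s)\to c|t|^{-\beta}$. As $\psi$ is continuous, both $g_h(t+hs)$ and $g_h(t)$ tend to $|t|^\beta\psi(t)/c$. By dominated convergence, (9) tends to the finite limit

$$
\Big\{\frac1{2\pi}\int e^{-isx}\phi_W(s)\,ds\Big\}\Big\{\frac1{2\pi c^2}\int|t|^{2\beta}|\psi(t)|^2\,dt\Big\},
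$$

and the first factor is $f_W(x)$ by Fourier inversion. The convergence is uniform in $x$, because the integrand converges in $L^1(ds\,dt)$ and depends on $x$ only through the factor $e^{-isx}$, which has modulus one. $\square$
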